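\documentclass[aip,jmp,amsmath,amssymb,preprint]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A de Finetti Problem for the $q$-Binomial Distribution: Binomial Mixtures and Exchangeable Extensions for a Large Number of Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A heavy-tailed $q$-Gaussian distribution is a mixture of Gaussian distributions.
We ask whether its finite counterpart, the $q$-binomial distribution $b_q(k;n,r)$ of Suyari and Scarfone, is a mixture of binomial distributions.
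For fixed $0<q<2$ and $0<r<1$ and all sufficiently large $n$, we prove that it is one if and only if $q=1$ or $q\ge 3/2$.
For $1<q<3/2$, where the distribution has a $q$-Gaussian profile of width $\tau_n\propto n^{q/(3-q)}$, we obtain two sharp measures of the failure.
The total variation distance to the nearest binomial mixture is $\exp[-(2+o(1))\tau_n^2/(nr(1-r))]$.
The largest number of trials that can be added to the $n$ underlying exchangeable trials is asymptotic to an explicit multiple of $\tau_n$ if $r\ne1/2$, and to $2\pi\tau_n/\ln(n/\tau_n)$ if $r=1/2$.
For $0<q<1$, with the usual cut-off, this number is eventually bounded.
The proofs for $q>1$ rest on the complex singularities of the probability mass function.
\end{abstract}

\maketitle

\section{Introduction}

Power laws often arise when a parameter of a classical distribution fluctuates.
For $q>1$, the $q$-exponential function is an average of Boltzmann factors, and for $1<q<3$ the $q$-Gaussian density is an average of Gaussian densities \cite{Wilk,Beck,HJU}.
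These identities are the basis of superstatistics \cite{BeckCohen}.

Suyari and Scarfone \cite{SS} construct a $q$-binomial distribution $b_q(k;n,r)$ from the $q$-factorial \cite{Suyari06}, and propose it as a microscopic model for the $q$-Gaussian.
Their formula prescribes the number of successes in $n$ trials, but it does not say what makes the trials dependent.
The superstatistical explanation would be that a bias $\theta$ is drawn at random and an ordinary coin is then tossed $n$ times:
\begin{equation}
b_q(k;n,r)=\int_0^1\binom nk\theta^k(1-\theta)^{n-k}\,\pi_n(d\theta),\qquad 0\le k\le n.
\label{mixture}
\end{equation}
Here the probability measure $\pi_n$ may depend on $n$.
This paper asks when \eqref{mixture} is possible.

The question has a quantitative form.
There is exactly one exchangeable law on $\{0,1\}^n$ whose sum has the distribution $b_q$.
Let $M_n$ be the largest number of further trials that can be appended while keeping the whole sequence exchangeable.
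By de Finetti's theorem, \eqref{mixture} holds exactly when $M_n=\infty$.
Let $d_n$ be the total variation distance from $b_q$ to the set of all binomial mixtures.
When \eqref{mixture} fails, we ask for the size of $M_n$ and $d_n$.

\subsection{Contributions: A Threshold at $q=3/2$}

Throughout, $q\in(0,2)$ and $r\in(0,1)$ are fixed, $s:=1-r$, and $n\to\infty$.
For $1<q<3/2$, define
\begin{equation}
\tau_n:=\left(\frac{2rs\,I_q^{\,q-1}}{q-1}\,n^q\right)^{\frac1{3-q}},
\qquad I_q:=\int_{-\infty}^{\infty}(1+w^2)^{-\frac1{q-1}}\,dw .
\label{tau}
\end{equation}
The exponent $q/(3-q)$ of $n$ lies strictly between $1/2$ and $1$.
The results are as follows.
\begin{enumerate}
\item[(i)] For $3/2\le q<2$ and large $n$, the representation \eqref{mixture} holds exactly, with a positive mixing density (Theorem \ref{thm:mixture}).
\item[(ii)] For $1<q<3/2$ and large $n$, it fails, and $\ln(1/d_n)\sim2\tau_n^2/(nrs)$ (Theorem \ref{thm:distance}).
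\item[(iii)] In the same range, $M_n\sim\kappa(r)\tau_n$ for $r\neq1/2$, where
\begin{equation}
\kappa(r):=\min_{0<t\le\pi}\frac{t}{-\ln|s+re^{\ii t}|},
\label{kappa}
\end{equation}
and $M_n\sim2\pi\tau_n/\ln(n/\tau_n)$ for $r=1/2$ (Theorem \ref{thm:length}).
\item[(iv)] For $0<q<1$ and large $n$, with the cut-off convention of Definition \ref{def:b}, $M_n\le4\lceil1/(1-q)\rceil+3$ (Theorem \ref{thm:cutoff}).
\end{enumerate}
For example, at $q=5/4$ the distribution is within $\exp(-cn^{3/7})$ of a binomial mixture, yet only $O(n^{5/7})$ trials can be added.

The proofs for $q>1$ continue $b_q$ to complex $k$.
The branch points at $k=0$ and $k=n$ contribute to the mixing density with a favorable sign.
For $q<3/2$, two further branch points lie near $nr\pm\ii\tau_n$, and they determine both $d_n$ and $M_n$.

\subsection{Related Works and Organization}

Exchangeable binary models with $q$-Gaussian limits were built by Rodr\'iguez, Schw\"ammle and Tsallis \cite{RST} and by Hanel, Thurner and Tsallis \cite{HTT}.
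Hahn, Jiang and Umarov \cite{HJU} placed these models within the theory of exchangeable sequences.
A different deformed binomial distribution \cite{BCGR}, studied by Ruiz and Tsallis \cite{RT}, is related to the P\'olya urn.
In these binary models, consistency between different numbers of trials comes with the construction.
The definition in \cite{SS} imposes no such consistency.

Diaconis and Freedman \cite{DF} bound the distance to binomial mixtures by $O(n/N)$ when an extension to length $N$ exists.
General criteria for extendibility are given by Konstantopoulos and Yuan \cite{KY}.
The closest earlier work is that of Liggett, Steif and T\'oth \cite{LST}, who ask our two extension questions for Curie--Weiss models.
Their sharp threshold for finite extension concerns a fixed number of spins and a vanishing antiferromagnetic coupling, and the obstruction comes from the second moment.
Here $n\to\infty$, $N/n\to1$, and the obstruction is an exponentially small Fourier coefficient.
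We know of no earlier result on these questions for the $q$-binomial distribution.

We use several classical tools: signed mixing measures, which go back to Jaynes (see \cite{KY}), the spectrum of the Bernstein--Durrmeyer operator \cite{Derriennic}, and the exponential conjugation of Combes and Thomas \cite{CT}.

Section \ref{sec:prelim} collects the preliminaries.
Section \ref{sec:density} constructs the mixing density and proves (i).
Section \ref{sec:gaussian} proves (ii) and (iii), and Section \ref{sec:cutoff} proves (iv).
Section \ref{sec:conclusion} gives the conclusion.

\section{Mathematical Preliminaries}
\label{sec:prelim}

The letters $c,C$ denote positive constants independent of $n$, and estimates are asserted for large $n$.
A quantity is \emph{negligible} if it is $O(e^{-n^c})$.

\subsection{The $q$-Binomial Distribution and Its Analytic Continuation}

Let $\ln_qx=(x^{1-q}-1)/(1-q)$ and $\ln_qk!_q=\sum_{j=1}^k\ln_qj$.
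The inverse of $\ln_q$ is $\exp_qx=[1+(1-q)x]^{1/(1-q)}$.

\begin{definition}[$q$-binomial distribution \cite{SS}]
\label{def:b}
For $0\le k\le n$, put
\begin{equation}
\mathcal L(k):=\ln_qn!_q-\ln_qk!_q-\ln_q(n-k)!_q
+\frac{k^{2-q}\ln_{2-q}r+(n-k)^{2-q}\ln_{2-q}s}{2-q}.
\end{equation}
Then $b(k)=b_q(k;n,r):=\exp_q(\mathcal L(k)+\mathrm{const})$, where the constant is determined by $\sum_kb(k)=1$.
For $q<1$, we set $\exp_qx=0$ when $1+(1-q)x\le0$.
For $q>1$, this bracket is required to be positive at every $k$.
\end{definition}

The constant, written $\ln_qC_q$ in \cite{SS}, exists and is unique by monotonicity.
At $q=1$, $b$ is the binomial distribution.

Until Section \ref{sec:cutoff}, assume $1<q<2$ and write $p:=q-1$.
Using principal powers, define
\begin{align}
U_r(z)&:=\sum_{j\ge1}\left[j^{-p}-(z+j)^{-p}\right]-(1-r^p)\frac{z^{1-p}}{1-p},\label{U}\\
E(z)&:=U_r(nr)+U_s(ns)-U_r(z)-U_s(n-z).
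\end{align}
At $z=k$, the series in \eqref{U} equals $\sum_{j\le k}j^{-p}$.
Definition \ref{def:b} therefore reads
\begin{equation}
b(z)=\left(\Lambda+E(z)\right)^{-1/p},\qquad z=0,1,\dots,n,
\label{bz}
\end{equation}
with a real constant $\Lambda=\Lambda_n$.
We use \eqref{bz} for complex $z$ as well.

Let $\Sigma$ be the region $|\arg(z+\frac12)|<\frac{3\pi}4$, $|\arg(n+\frac12-z)|<\frac{3\pi}4$, slit along $[-\frac12,0]$ and $[n,n+\frac12]$.
In closures and boundaries, the two sides of each slit are distinguished.
By the Euler--Maclaurin formula, the series in \eqref{U} equals $z^{1-p}/(1-p)+\mathrm{const}+O((1+|z|)^{-p})$ on $\overline\Sigma$.
Hence, for $z\in\overline\Sigma$ with $|z|\le Cn$,
\begin{gather}
E(z)=n^{1-p}\Phi(z/n)+O\left((1+|z|)^{-p}+(1+|n-z|)^{-p}\right),\label{EM}\\
\Phi(\zeta):=\frac{1-r^p\zeta^{1-p}-s^p(1-\zeta)^{1-p}}{1-p}.
\end{gather}
The function $\Phi$ is strictly convex on $[0,1]$, with $\Phi(r)=\Phi'(r)=0$ and $\Phi''(r)=p/(rs)$.

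Put $\tau:=\tau_n$ if $q<3/2$ and $\tau:=n$ if $q\ge3/2$.
Write $w:=(z-nr)/\tau$.
For $0<\eps<1/10$ and a small $\eta>0$, define the bounded domain
\begin{equation}
\Omega:=
\begin{cases}
\{z\in\Sigma:\ |\im z|<(1-\eps)\tau+\eta|\re z-nr|\},&q<3/2,\\
\{z\in\Sigma:\ |z-\frac n2|<(\frac12+\eta)n\},&q\ge3/2.
\end{cases}
\end{equation}

\begin{lemma}[Zero-free region]
\label{lem:domain}
If $q<3/2$, then
\begin{equation}
\Lambda\sim\Lambda^*:=\frac{p\tau^2}{2rs\,n^q}.
\label{Lambda}
\end{equation}
For every $1<q<2$, if $\eta$ is small enough, then
\begin{equation}
\re(\Lambda+E(z))\asymp|\Lambda+E(z)|\asymp\Lambda(1+|w|^2)\qquad\text{on }\overline\Omega.
\label{comparable}
\end{equation}
Moreover, $\Lambda\ge c$, and $L:=\Lambda(n/\tau)^2$ satisfies $cn^{1-p}\le L\le Cn$.
\end{lemma}

\begin{proof}
Let $q<3/2$.
For $z/n$ near $r$, \eqref{EM} gives
\begin{equation}
E(z)=\Lambda^*w^2\left(1+O(|z/n-r|)\right)+O(n^{-p}).
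\label{local}
\end{equation}
It also gives $E(z)\ge c\Lambda^*w^2-C$ on $[0,n]$.
By \eqref{tau}, $\Lambda^*=(I_q\tau)^p\to\infty$.
For fixed $\lambda>0$, dominated convergence yields
\[
\sum_k(\lambda\Lambda^*+E(k))^{-1/p}\longrightarrow\frac1{I_q}\int(\lambda+w^2)^{-1/p}dw=\lambda^{\frac12-\frac1p}.
\]
Monotonicity in $\lambda$ proves \eqref{Lambda}, and then $L\asymp n^{1-p}$.

On $\overline\Omega$ we have $(\im w)^2\le((1-\eps)^2+\eta^2)(1+(\re w)^2)$.
Thus $\re(1+w^2)\ge c(1+|w|^2)$, uniformly in $\eta\le\eps$.
By \eqref{local}, this proves \eqref{comparable} for $|z/n-r|\le\eta_0$, with $\eta_0$ independent of $\eta$.
On the rest of $\overline\Omega$, the point $z/n$ is within $O(\eta)+o(1)$ of $[0,1]$.
There $\re\Phi(z/n)\ge c$ if $\eta$ is small, and \eqref{EM} applies.

Let $q\ge3/2$.
Then $|E|\le Cn^{1-p}$ on $\overline\Omega$, and $\max_kb(k)\ge1/(n+1)$ gives $\Lambda\le Cn$.
Jensen's inequality applied to $\sum_kb(k)=1$ gives
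\[
\Lambda\ge(n+1)^p-\frac1{n+1}\sum_kE(k).
\]
If $q>3/2$, then $E=o(\Lambda)$ and the claim follows.
If $q=3/2$, then $\int_0^1\Phi=2-\frac43(\sqrt r+\sqrt s)\le\frac23$, so $\Lambda\ge(\frac13-o(1))\sqrt n$.
For $|\zeta-\frac12|\le\frac12$, the Cauchy--Schwarz inequality gives
\[
\left(\sqrt r\,\re\sqrt\zeta+\sqrt s\,\re\sqrt{1-\zeta}\right)^2\le\frac{1+|\zeta|+|1-\zeta|}2\le\frac{1+\sqrt2}2<(1.1)^2 .
\]
Hence $\re\Phi>-\frac15$ on this disc, and $\re\Phi(z/n)\ge-\frac14$ on $\overline\Omega$ for small $\eta$.
It follows that $\re(\Lambda+E)\ge\Lambda/5$.
\end{proof}

In particular, $b$ is analytic in $\Omega$ and continuous up to its boundary.
Put $\beta:=L^{-1/p}\ge n^{-C}$.
Then $c\beta\le|b|\le C$ on $\overline\Omega$, and $|b(z)|\le C\beta$ where $|z-nr|\ge cn$.

\subsection{Exchangeable Extensions and Discrete Chebyshev Polynomials}

\begin{definition}[Extendibility]
The distribution $b$ is \emph{$N$-extendible} if it is the law of $X_1+\dots+X_n$ for an exchangeable vector $(X_1,\dots,X_N)\in\{0,1\}^N$.
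We set $M_n:=\sup\{m:\ b\text{ is $(n+m)$-extendible}\}$.
\end{definition}

Conditioning on $X_1+\dots+X_N$ shows that an $N$-extendible distribution is a mixture of hypergeometric laws, for $n$ draws from an urn of $N$ balls.
For real $F\in L^1[0,1]$, define
\begin{equation}
\B_nF(k):=(n+1)\int_0^1\binom nk\theta^k(1-\theta)^{n-k}F(\theta)\,d\theta .
\end{equation}
This operator preserves positivity, and $\B_n1=1$.
We shall use the following criterion:
\begin{equation}
b=\B_nF\ \text{ and }\ \B_NF\ge0\quad\Longrightarrow\quad b\text{ is $N$-extendible}.
\label{criterion}
\end{equation}
To see it, give each string of length $N$ with $l$ ones the probability $(n+1)\int\theta^l(1-\theta)^{N-l}F\,d\theta$.
We also record the beta integral
\begin{equation}
\B_n\left[(1+\theta y)^{-n-2}\right](k)=(1+y)^{-k-1},\qquad y>-1.
\label{betaint}
\end{equation}

Let $\langle u,v\rangle:=\frac1{n+1}\sum_{k=0}^nu(k)v(k)$.
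Let $\varphi_0^n,\dots,\varphi_n^n$ be the orthonormal polynomials for this product, with positive leading coefficients, and write $\hat u_j:=\langle u,\varphi_j^n\rangle$.
These are the discrete Chebyshev polynomials.
On $\{0,\dots,n\}$ they satisfy $|\varphi_j^n|\le\sqrt{n+1}$ and the recurrence \cite{Gautschi}
\begin{equation}
\left(k-\tfrac n2\right)\varphi^n_j=a_{j+1}\varphi^n_{j+1}+a_j\varphi^n_{j-1},\qquad
a_j=\frac j2\sqrt{\frac{(n+1)^2-j^2}{4j^2-1}},
\label{recurrence}
\end{equation}
with $a_0=a_{n+1}=0$.
Note that $n/2\ge a_1>a_2>\cdots$.
The orthonormal Legendre polynomials $\varphi_j^\infty$ on $[0,1]$ have recurrence coefficients $j/(2\sqrt{4j^2-1})$, and $|\varphi_j^\infty|\le\varphi_j^\infty(1)=\sqrt{2j+1}$.
The next lemma is a form of the result of \cite{Derriennic}.

\begin{lemma}
\label{lem:svd}
For $0\le j\le n$,
\begin{equation}
\B_n\varphi_j^\infty=\sqrt{\mu_j(n)}\,\varphi_j^n,\qquad\mu_j(n):=\prod_{l=1}^j\frac{n+1-l}{n+1+l},
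\end{equation}
and $\varphi_j^n(n+1)=\sqrt{(2j+1)/\mu_j(n)}$.
\end{lemma}

\begin{proof}
We have $\B_n[\theta^j](k)=\prod_{l=1}^j(k+l)/(n+1+l)$.
The adjoint of $\B_n$ is the Bernstein operator, which does not raise degrees.
Hence $\B_n\varphi_j^\infty$ is a multiple of $\varphi_j^n$, and the leading coefficients give the multiple.
For a polynomial $F$, the polynomial $\B_nF$ takes the value $F(1)$ at $k=n+1$.
This gives the last assertion.
\end{proof}

We need two bounds for the coefficients of the Cauchy kernel,
\[
W_j(z):=\left\langle\frac1{z-\cdot},\varphi_j^n\right\rangle .
\]
Let $\mathcal E(a,\gamma)$ be the filled ellipse with center $n/2$, horizontal semi-axis $a\cosh\gamma$ and vertical semi-axis $a\sinh\gamma$.

\begin{lemma}
\label{lem:W}
(a) If $|z-\frac n2|\ge\frac n2+1$, then
\[
|W_j(z)|\le\sqrt{\mu_j(n)}\left(\frac{n/2+1}{|z-n/2|}\right)^j .
\]
(b) Let $a\ge2a_{j+1}$ and $0\le\gamma\le1$.
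If $z$ has distance at least $1$ from $\mathcal E(a,\gamma)$, then
\[
|W_l(z)|\le2n\,e^{-\gamma(l-j)}|W_j(z)|,\qquad j\le l\le n.
\]
\end{lemma}

\begin{proof}
Let $A$ be the tridiagonal matrix of \eqref{recurrence}, and put $z'=z-n/2$.
Then $(W_j)_j=(z'-A)^{-1}e_0$.

(a) In the series $W_j=\sum_{l\ge j}(z')^{-l-1}(A^l)_{j0}$, all matrix entries are nonnegative.
So it suffices to show $W_j(n+1)\le\sqrt{\mu_j(n)}$.
By orthogonality, $\varphi_j^n(z)W_j(z)=\langle(z-\cdot)^{-1},(\varphi_j^n)^2\rangle$.
This is at most $1$ at $z=n+1$, and Lemma \ref{lem:svd} applies.

(b) The block of $A$ with indices larger than $j$ is $S+S^*$, where $S$ is a weighted shift with $\|S\|\le a/2$.
The vector $V=(e^{\gamma(l-j-1)}W_l)_{l>j}$ solves
\[
(z'-e^\gamma S-e^{-\gamma}S^*)V=a_{j+1}W_j\,e_{j+1}.
\]
The numerical range of $e^\gamma S+e^{-\gamma}S^*$ lies in $\{e^\gamma v+e^{-\gamma}\bar v:|v|\le a/2\}=\mathcal E(a,\gamma)-n/2$.
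Therefore $\|V\|\le a_{j+1}|W_j|$, which gives the claim.
\end{proof}

\section{The Mixing Density Derived from Cauchy's Formula}
\label{sec:density}

\subsection{A Positive Density with a Small Remainder}

We split $\partial\Omega$ into three parts.
For a small $\delta>0$, let $\CC_0$ consist of both sides of the slit $[-\frac12,0]$ and the two segments $\{-\frac12+te^{\pm3\pi\ii/4}:0\le t\le\delta n\}$.
Let $\CC_1$ be its mirror image at the endpoint $n$, and let $\CC$ be the rest.
Every $z\in\CC$ satisfies
\begin{equation}
\begin{cases}
|\im z|\ge(1-\eps)\tau+c|\re z-nr|,&q<3/2,\\
|\im z|\ge cn\ \text{ and }\ |z-\frac n2|\ge(\frac12+c)n,&q\ge3/2.
\end{cases}
\label{contour}
\end{equation}
Put $J:=\lfloor n^{3/4}\tau^{-1/2}\rfloor$.
Since $\tau\ge n^{1/2+c}$, we have
\begin{equation}
J\tau/n\ge n^c,\qquad J/\sqrt n\le n^{-c},\qquad\mu_j(n)\ge c\quad(j\le J).
\label{J}
\end{equation}

\begin{proposition}[Decomposition]
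\label{prop:decomp}
Let $1<q<2$, and fix a sufficiently small $\delta$.
For large $n$, there is $f\in L^1[0,1]$ with $f\ge c\beta$ such that $R:=b-\B_nf$ is negligible, uniformly on $\{0,\dots,n\}$, and
\begin{equation}
|\hat R_j|\le Cn\max_{z\in\CC}|W_j(z)|,\qquad J<j\le n.
\label{Rj}
\end{equation}
\end{proposition}

\begin{proof}
\textit{Step 1: Splitting.}
Let $\ell$ be the affine function that agrees with $b$ at $0$ and $n$.
Put $\omega:=\beta/L$, so that $\omega n^{1-p}\le C\beta$.
For $z\in\overline\Omega$ with $|z|\le nr/2$, and for $z=n$, we have $|E(z)-E(0)|\le C|z|^{1-p}$ and $\re(\Lambda+E(z))\ge cL$.
Hence $|b(z)-b(0)|\le C\omega|z|^{1-p}$ at these points, and
\begin{equation}
|b(z)-\ell(z)|\le C\omega|z|^{1-p},\qquad z\in\overline\Omega,\ |z|\le nr/2.
\label{holder}
\end{equation}
The same holds at the other endpoint.
Cauchy's formula gives $b=b_0+b_1+G$ in $\Omega$, where
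\[
b_l(x):=\frac1{2\pi\ii}\int_{\CC_l}\frac{b(z)-\ell(z)}{z-x}\,dz,\qquad
G(x):=\ell(x)+\frac1{2\pi\ii}\int_{\CC}\frac{b(z)-\ell(z)}{z-x}\,dz .
\]
For $z\in\CC_0$ and $\re x\ge0$ we have $|z-x|\ge|\re z|\ge|z|/\sqrt2$.
By \eqref{holder} and dominated convergence, the identity therefore extends to $x=0$, and likewise to $x=n$.
The same estimate gives
\begin{equation}
|b_0(x)|\le C\delta^{1-p}\beta\quad(\re x\ge0),\qquad|b_1(x)|\le C\delta^{1-p}\beta\quad(\re x\le n).
\label{b0}
\end{equation}
The constants in Steps 1 and 2 do not depend on $\delta$.

\textit{Step 2: The endpoints.}
Define the real functions
\[
g(y):=-\frac1{2\pi\ii}\int_{\CC_0}(b-\ell)(z)\,(1+y)^z\,dz,\qquad
f_0(\theta):=\int_0^\infty\frac{g(y)\,dy}{(1+\theta y)^{n+2}} .
\]
By \eqref{holder}, $\int_{\CC_0}|b-\ell|\,|dz|/|\re z|$ is finite.
So Fubini's theorem and \eqref{betaint} give $f_0\in L^1$ and $\B_nf_0=b_0$.

We now bound $f_0$ from below.
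On the upper side of the slit, \eqref{U} gives
\begin{equation}
\im E(-t+\ii0)=\frac{(1-r^p)\sin\pi p}{1-p}\,t^{1-p}>0,\qquad0<t\le\tfrac12 .
\label{sign}
\end{equation}
Since $\re(\Lambda+E)\asymp L\to\infty$ there, it follows that $-\im b(-t+\ii0)\asymp\omega t^{1-p}$.
The upper side is traversed from left to right.
Thus the slit contributes to $g(y)$ the amount
\[
-\frac1\pi\int_0^{1/2}\im b(-t+\ii0)\,(1+y)^{-t}\,dt\ \ge\ c\omega(1+y)^{-1/4}.
\]
Estimating the two segments by \eqref{holder}, we obtain
\[
g(y)\ge c\omega(1+y)^{-1/4}-C\omega(1+y)^{-1/2}-C\omega\int_2^{\delta n}t^{1-p}(1+y)^{-\frac12-\frac t{\sqrt2}}\,dt .
\]
The first term exceeds the second outside a bounded interval of $y$.
The negative part of $g$ therefore has integral at most $C\omega(1+\int_2^{\delta n}t^{-p}dt)\le C\delta^{1-p}\beta$.
Consequently $f_0\ge-C\delta^{1-p}\beta$.
By symmetry, $b_1=\B_nf_1$ with $f_1\ge-C\delta^{1-p}\beta$.

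\textit{Step 3: Polynomial approximation of $G$.}
By \eqref{contour}, $G$ is analytic in a strip $|\im z|<c\tau$.
We claim that, for a smaller $c$,
\begin{equation}
|G(z)|\le Cb(x)\qquad\text{if }x\in[0,n]\text{ and }|z-x|\le c\tau .
\label{Gbound}
\end{equation}
For $0\le\re z\le n$, this follows from \eqref{comparable} and \eqref{b0}.
For $\re z<0$, apply Cauchy's formula in $\Omega_-:=\Omega\cap\{\re z<nr/2\}$.
It shows that $G-\ell+b_1$ is the Cauchy integral of $b-\ell$ over $\partial\Omega_-\setminus\CC_0$.
This path has length $O(n)$, has distance at least $cn$ from $0$, and carries the bound $|b-\ell|\le C\beta$.
Hence $|G|\le C\beta$ in a disc about $0$ with radius proportional to $n$.
The case $\re z>n$ is symmetric, and \eqref{Gbound} follows.

Let $P$ be the truncation at degree $J$ of the Chebyshev series of $G$ on $[-n,2n]$.
It is a real polynomial.
In the Bernstein ellipse of this interval with parameter $1+c\tau/n$, the function $G$ is analytic and bounded by $n^C$.
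Its $j$th Chebyshev coefficient is thus at most $2n^C(1+c\tau/n)^{-j}$ (see \cite{Trefethen}, Chapter 8).
By \eqref{J}, $G-P$ is negligible on $[-n,2n]$ and on the discs in \eqref{Gbound}, after reducing $c$ again.
For $x\in[0,n]$ and $1\le l\le J$, we obtain
\begin{equation}
|P^{(l)}(x)|\le C_l\,b(x)\tau^{-l},\qquad|P^{(l)}(x)|\le n^C(CJ/n)^l .
\label{derivs}
\end{equation}
The first bound is Cauchy's estimate on those discs.
The second is Cauchy's estimate with radius $ln/J$, applied to the Bernstein--Walsh bound $|P(z)|\le n^Ce^{CJ|z-x|/n}$.
Its constants do not depend on $l$.

\textit{Step 4: Inversion on polynomials.}
Define $c_l(\theta)$ by
\[
e^{-v}(1-\theta+\theta e^{-v})^{-n-2}=e^{n\theta v}\sum_{l\ge0}c_l(\theta)v^l .
\]
The logarithm of the series is $O(|v|+n|v|^2)$, uniformly in $\theta\in[0,1]$.
So $c_0=1$, and Cauchy's estimate on $|v|=n^{-1/2}$ gives $|c_l|\le Cn^{l/2}$.
By \eqref{betaint}, $\B_n$ maps the left-hand side to $e^{kv}$.
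Applying $P(d/dv)$ at $v=0$ gives
\[
\B_nf_2=P,\qquad f_2(\theta):=\sum_{l=0}^Jc_l(\theta)P^{(l)}(n\theta).
\]
By \eqref{J} and the second bound in \eqref{derivs}, the terms with $l>l_0$ sum to $o(\beta)$ if $l_0$ is a large constant.
By the first bound, the terms with $1\le l\le l_0$ sum to $O(b(n\theta)\sqrt n/\tau)$.
Thus $f_2(\theta)=G(n\theta)+o(b(n\theta))$ uniformly.

Put $f:=f_0+f_1+f_2$.
Then $f(\theta)\ge(1-o(1))b(n\theta)-C\delta^{1-p}\beta$, with $C$ independent of $\delta$.
This is at least $c\beta$ when $\delta$ is small.
Finally, $R=G-P$ is negligible, and for $j>J$ we have $\hat R_j=\hat G_j=\frac1{2\pi\ii}\int_\CC(b-\ell)W_j\,dz$.
\end{proof}

By Lemma \ref{lem:svd}, the proposition gives the exact signed representation
\begin{equation}
b=\B_n(f+h),\qquad h:=\sum_{j=0}^n\frac{\hat R_j}{\sqrt{\mu_j(n)}}\,\varphi_j^\infty .
\label{signed}
\end{equation}
By \eqref{J}, the terms of $h$ with $j\le J$ are negligible.

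\subsection{Exact Representation for $q\ge3/2$}

\begin{theorem}[De Finetti representation]
\label{thm:mixture}
Let $3/2\le q<2$ and $0<r<1$.
For all sufficiently large $n$, the representation \eqref{mixture} holds.
The measure $\pi_n$ can be chosen with a density bounded below on $(0,1)$ by a positive constant independent of $n$.
\end{theorem}

\begin{proof}
By \eqref{contour}, \eqref{Rj} and Lemma \ref{lem:W}(a), we have $|\hat R_j|\le Cn\sqrt{\mu_j(n)}\,e^{-cj}$ for $j>J=\lfloor n^{1/4}\rfloor$.
So $h$ is uniformly negligible, and $f+h\ge c\beta$.
Since $\tau=n$, \eqref{comparable} gives $b(k)\asymp\beta$ for all $k$, and hence $\beta\asymp1/n$.
The required density is $(n+1)(f+h)$.
It integrates to one because $\sum_kb(k)=1$.
\end{proof}

\begin{remark}
The sign in \eqref{sign} depends on the exact $q$-factorial.
The series in \eqref{U} is analytic at $0$, so the singular term of $U_r$ has coefficient $-(1-r^p)/(1-p)$.
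Replacing the series by its leading Stirling approximation would change this coefficient to $r^p/(1-p)$, which has the opposite sign.
\end{remark}

\section{Distance and Extension Length in the $q$-Gaussian Regime}
\label{sec:gaussian}

In this section $1<q<3/2$, so that $n^{1/2+c}\le\tau\le n^{1-c}$.
Write $\psi_\theta(t):=1-\theta+\theta e^{\ii t}$, and note that $|\psi_\theta(t)|^2=1-4\theta(1-\theta)\sin^2(t/2)$.

\subsection{Continuous Approximation: The Origin of the Constants}

We begin with a heuristic, which is not used in the proofs.
By \eqref{local}, $b$ is approximately proportional to $(1+w^2)^{-1/p}$, so its Fourier transform decays like $e^{-\tau t}$.
A binomial mixture with bias near $r$ has a transform of size at most about $e^{-nrst^2/2}$.
These two rates cross at $t=2\tau/(nrs)$, where both equal $e^{-2\tau^2/(nrs)}$.
This suggests the value of $d_n$.

Deleting $m$ trials from a long exchangeable sequence multiplies the transform by about $|\psi_r(t)|^m$.
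An extension should thus require $e^{-\tau t}\le|\psi_r(t)|^m$ for $0<t\le\pi$, that is, $m\le\kappa(r)\tau$.
For $r=1/2$ this approximation breaks down, because $\psi_{1/2}(\pi)=0$.

\subsection{Two Estimates Governed by the Complex Branch Points}

The first estimate is used to construct mixtures and extensions.
Put
\[
u_0:=2\sqrt{rs},\qquad T(u):=2\arcsin\left(\min\{u/u_0,1\}\right).
\]
For $u\le u_0$, we have $T(u)\ge u/\sqrt{rs}$ and $|\psi_r(T(u))|^2=1-u^2$.

\begin{lemma}[Decay of the remainder]
\label{lem:decay}
For $J<j\le n$,
\begin{equation}
|\hat R_j|\le n^C\exp\left[-(1-3\eps)\,\tau\,T(j/n)\right].
\label{decay}
\end{equation}
If $r\ne1/2$ and $u_1\in(u_0,1)$ is fixed, then also $|\hat R_j|\le e^{-cn}$ for $j\ge u_1n$.
\end{lemma}

\begin{proof}
By \eqref{Rj}, it suffices to prove both bounds for $W_j$ on $\CC$.
On $\CC$ we have $|W_j|\le1$ for every $j$.
Fix $\sigma>0$ and $u\in[0,u_0)$, and set
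\[
a=\frac n2\sqrt{1-u^2+\sigma},\qquad\gamma=\frac{2(1-2\eps)\tau}{n\sqrt{u_0^2-u^2+\sigma}} .
\]
By \eqref{recurrence}, $a\ge2a_{j+1}$ whenever $j\ge\max\{un,\ln n\}$.
The ellipse $\mathcal E(a,\gamma)$ has height $O(\tau)$.
Above abscissas $nr+O(\tau)$, its height is
\[
(1+o(1))\,\gamma\sqrt{a^2-n^2(r-\tfrac12)^2}=(1-2\eps+o(1))\tau .
\]
By \eqref{contour}, a point of $\CC$ at height $O(\tau)$ has abscissa $nr+O(\tau)$ and height at least $(1-\eps)\tau$.
So $\CC$ has distance at least $1$ from the ellipse.

Take a fixed finite partition of $[0,u_0]$.
Apply Lemma \ref{lem:W}(b) successively on the corresponding blocks of indices, with $u$ the left endpoint of each block.
The first block starts at $\lceil\ln n\rceil$, which costs a bounded factor, and the last block is continued up to $n$.
Each block costs a factor $O(n)$.
The accumulated exponent at index $j$ is at least $(1-2\eps)\tau$ times a left Riemann sum for
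\[
\int_0^{\min\{j/n,\,u_0\}}\frac{2\,du}{\sqrt{u_0^2-u^2+\sigma}} .
\]
As $\sigma$ and the mesh tend to zero, the ratio of this sum to $T(j/n)$ tends to $1$ uniformly in $j$.
This proves \eqref{decay}.

For the second bound, start Lemma \ref{lem:W}(b) at $j=\lceil(u_0+u_1)n/2\rceil$.
There $a:=2a_{j+1}\le(|r-\frac12|-c)n$.
By \eqref{contour}, the segment $\mathcal E(a,0)$ has distance at least $cn$ from $\CC$.
We may therefore take $\gamma$ to be a small positive constant.
\end{proof}

The second estimate supplies the obstruction.
Define the test function
\[
\chi_t(z):=\exp\left(\ii tz-\frac{t(z-nr)^2}{2n}\right),
\]
which has modulus at most $1$ on the real line.

\begin{lemma}[Localized Fourier coefficient]
\label{lem:fourier}
If $c\tau/n\le t=t_n\le\pi-\sqrt{\tau/n}$, then
\[
\left|\sum_{k=0}^nb(k)\chi_t(k)\right|=e^{-(1+o(1))t\tau}.
\]
\end{lemma}

\begin{proof}
Since $t\tau\ge n^c$, powers of $n$ do not affect the statement.
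Consider a rectangle $|\im z|\le2\tau$ whose vertical sides lie at half-integers $nr\pm\eta_1n+O(1)$, with $\eta_1$ small.
By \eqref{Lambda} and \eqref{local}, $(\Lambda+E)/\Lambda\to1+w^2$ locally uniformly in $w$.
In the part of the rectangle with $|\re w|\ge3$, its modulus is comparable to $|w|^2$.
By Hurwitz's theorem, $\Lambda+E$ has exactly two zeros $z_n,\bar z_n$ in the rectangle, with $z_n=nr+\ii\tau+o(\tau)$.
Moreover,
\begin{equation}
\Lambda+E(z)=\Lambda\tau^{-2}(z-z_n)(z-\bar z_n)Q(z),
\label{factor}
\end{equation}
where $|Q|\asymp1$, and $Q\to1$ uniformly for bounded $w$.
Thus $b$ continues to the rectangle cut vertically upward from $z_n$ and downward from $\bar z_n$.

By the residue theorem, the sum over the integers in the rectangle equals
\[
\int_{\CC_+}\frac{b(z)\chi_t(z)}{1-e^{2\pi\ii z}}\,dz+\int_{\CC_-}\frac{b(z)\chi_t(z)}{e^{2\pi\ii z}-1}\,dz .
\]
Both paths run from the left half-integer to the right one, and begin and end along the vertical sides.
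The path $\CC_-$ crosses at height $1-\im z_n$.
The path $\CC_+$ crosses at height $2\tau$, except for a loop that descends along the cut and circles $z_n$ with radius $1/t=o(\tau)$.

On the loop, put $\xi=\ii t(z-z_n)$.
Then $\chi_t(z)=\chi_t(z_n)\exp[\xi(1+O(\tau/n))]$.
By \eqref{factor}, $b(z)=A_n\xi^{-1/p}H_n(\xi)$, where $n^{-C}\le|A_n|\le n^C$, and $H_n$ is uniformly bounded and tends to $1$ pointwise.
Dominated convergence and Hankel's formula $\int\xi^{-1/p}e^\xi d\xi=2\pi\ii/\Gamma(1/p)$ show that the loop contributes, in modulus,
\[
(1+o(1))\frac{2\pi|A_n|}{t\,\Gamma(1/p)}\,|\chi_t(z_n)|,\qquad
|\chi_t(z_n)|=\exp\left[-t\im z_n+O(t\tau^2/n)\right].
\]

All other contributions are of smaller order.
The top side gives $e^{-(2-o(1))t\tau}$.
The vertical sides and the integers outside the rectangle give $e^{-ctn}$.
The horizontal part of $\CC_-$ gives at most $n^C\exp[-(2\pi-t)\im z_n+O(\tau^2/n)]$.
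Its ratio to the loop term tends to zero, because $(\pi-t)\tau\ge\tau\sqrt{\tau/n}$ dominates both $\tau^2/n$ and $\ln n$.
\end{proof}

The Gaussian factor in $\chi_t$ is the characteristic function of a normal variable with variance $t/n$.
Hence, for every real random variable $K$ and every $\rho>0$,
\begin{equation}
|\E\chi_t(K)|\le\sup_{|v-t|\le\rho}|\E e^{\ii vK}|+2e^{-n\rho^2/(2t)} .
\label{window}
\end{equation}

\subsection{Distance to the Binomial Mixtures}

\begin{theorem}[Sharp distance]
\label{thm:distance}
Let $1<q<3/2$ and $0<r<1$.
Then
\[
d_n=\exp\left[-(1+o(1))\frac{2\tau_n^2}{nr(1-r)}\right].
\]
In particular, \eqref{mixture} fails for all sufficiently large $n$.
\end{theorem}

\begin{proof}
\textit{Upper bound:}
Let $h^*$ be the part of $h$ in \eqref{signed} with $j\le j^*:=2(1-4\eps)\tau/\sqrt{rs}$.
For $J<j\le j^*$,
\[
\mu_j(n)^{-1/2}=e^{(1+o(1))j^2/(2n)}\le\exp\left[(1-4\eps+o(1))\frac{\tau j}{n\sqrt{rs}}\right].
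\]
By \eqref{decay} and \eqref{J}, $h^*$ is negligible, so $f+h^*>0$.
The difference $b-\B_n(f+h^*)=\sum_{j>j^*}\hat R_j\varphi_j^n$ has sum zero.
Hence $\B_n(f+h^*)$ is a binomial mixture.
Applying \eqref{decay} again gives
\[
d_n\le n^C\exp\left[-(1-3\eps)(1-4\eps)\frac{2\tau^2}{nrs}\right].
\]

\textit{Lower bound:}
Take $t=2(1+\eps)\tau/(nrs)$, and let $K$ be binomial with parameters $n,\theta$.
Fix a small $\sigma>0$.
If $|\theta-r|>\sigma$, Hoeffding's inequality gives $\E|\chi_t(K)|\le e^{-tn\sigma^2/8}+2e^{-n\sigma^2/2}\le e^{-c\tau}$.
If $|\theta-r|\le\sigma$, then \eqref{window} with $\rho=\sigma t$ gives
\[
|\E\chi_t(K)|\le e^{-(1-C\sigma)nrst^2/2}+e^{-c\tau}.
\]
Now $nrst^2/2=(1+\eps)t\tau$ and $t\tau=o(\tau)$.
For small $\sigma$, every binomial mixture therefore satisfies $|\E\chi_t(K)|\le e^{-(1+\eps/2)t\tau}$.
By Lemma \ref{lem:fourier}, $2d_n\ge e^{-(1+o(1))t\tau}$.

Letting $\eps\to0$ in both bounds proves the theorem.
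\end{proof}

\subsection{The Maximal Number of Additional Trials}

We first bound the test function under hypergeometric sampling.

\begin{lemma}
\label{lem:urn}
Let $N=n+m$ with $m=O(\tau)$, and let $c\le t\le\pi$.
Let $K$ be the number of white balls in $n$ draws without replacement from $N$ balls, of which $l$ are white.
Uniformly in $l$,
\[
|\E\chi_t(K)|\le(N+1)\left(|\psi_r(t)|+C\sqrt{\tau/n}\right)^m+e^{-4\tau}.
\]
\end{lemma}

\begin{proof}
Put $\rho=D\sqrt{\tau/n}$ with a large constant $D$.
We have $l-m\le K\le l$ and $m=o(n\rho)$.
So if $|l-nr|>2n\rho$, then $|\chi_t(K)|\le e^{-tD^2\tau/2}$, which suffices.

Otherwise, $\theta:=l/N$ is within $3\rho$ of $r$.
Let $X,Y$ be independent binomial variables with bias $\theta$ and with $n$ and $m$ trials.
Then $K$ has the law of $X$ given $X+Y=l$.
This event has probability at least $1/(N+1)$, because $l$ is the mode of $X+Y$.
Fourier inversion gives
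\[
|\E e^{\ii vK}|\le(N+1)\max_{|\alpha|\le\pi}|\psi_\theta(\alpha)|^n\,|\psi_\theta(\alpha-v)|^m .
\]
If $|\alpha|>\rho$, then $|\psi_\theta(\alpha)|^n\le e^{-cD^2\tau}$.
If $|\alpha|\le\rho$ and $|v-t|\le\rho$, then $|\psi_\theta(\alpha-v)|\le|\psi_r(t)|+C\rho$.
The claim follows from \eqref{window} when $D$ is large.
\end{proof}

\begin{theorem}[Sharp extension length]
\label{thm:length}
Let $1<q<3/2$ and $0<r<1$.
With $\tau_n$ and $\kappa(r)$ given by \eqref{tau} and \eqref{kappa},
\[
M_n\sim
\begin{cases}
\kappa(r)\,\tau_n,&r\ne1/2,\\[2pt]
\dfrac{2\pi\tau_n}{\ln(n/\tau_n)},&r=1/2.
\end{cases}
\]
\end{theorem}

\begin{proof}
Denote the right-hand side by $m^*$, and write $N=n+m$.

\textit{Upper bound:}
Let $m=\lceil(1+\eps)m^*\rceil$, and suppose that $b$ is $N$-extendible.
Then $b$ is a mixture of the laws in Lemma \ref{lem:urn}.
Together with Lemma \ref{lem:fourier}, this gives
\begin{equation}
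e^{-(1+o(1))t\tau}\le\left(|\psi_r(t)|+C\sqrt{\tau/n}\right)^m,\qquad c\le t\le\pi-\sqrt{\tau/n}.
\label{necessary}
\end{equation}
If $r\ne1/2$, fix $t<\pi$ with $(1+\eps)\kappa(r)\ln(1/|\psi_r(t)|)>t$.
Then \eqref{necessary} fails for large $n$.
If $r=1/2$, take $t=\pi-\sqrt{\tau/n}$.
Then $|\psi_r(t)|\le\sqrt{\tau/n}$, and the right-hand side of \eqref{necessary} is $e^{-(1+\eps+o(1))\pi\tau}$.
This is again a contradiction.
A longer extension would restrict to one of length $N$, so $M_n<m$.

\textit{Lower bound:}
Let $m=\lfloor(1-5\eps)m^*\rfloor$.
We apply \eqref{criterion} to $F=f+h$.
We have $\B_Nf\ge c\beta$, and by Lemma \ref{lem:svd},
\[
\B_Nh=\sum_{j=0}^n\hat R_j\,\lambda_j\,\varphi_j^N,\qquad
\lambda_j^2:=\frac{\mu_j(N)}{\mu_j(n)}=\prod_{\nu=n}^{N-1}\frac{(\nu+1)(\nu+2)}{(\nu+1-j)(\nu+2+j)} .
\]
It is therefore enough to show that $\hat R_j\lambda_j$ is negligible, uniformly in $j$.
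For $j\le J$, this follows from \eqref{J}.

The factor with index $\nu$ equals $[1-j(j+1)/((\nu+1)(\nu+2))]^{-1}$, and it is at most $(\nu+1)/(\nu+1-n)$.
With $u=j/n$ and any fixed $u_1<1$, we obtain
\begin{equation}
\ln\lambda_j\le(1+o(1))\frac m2\ln\frac1{1-u^2}\quad(J<j\le u_1n),\qquad
\lambda_j^2\le\binom Nm\quad(j\le n).
\label{amplify}
\end{equation}

Suppose $r\ne1/2$, so that $u_0<1$.
For $u\le u_0$, the definition of $\kappa(r)$ gives
\[
\frac m2\ln\frac1{1-u^2}=m\ln\frac1{|\psi_r(T(u))|}\le(1-5\eps)\tau T(u).
\]
By continuity, there is $u_1\in(u_0,1)$ such that $\ln\lambda_j\le(1-4\eps)\tau T(u)$ for $J<j\le u_1n$.
For these $j$, \eqref{decay} gives $|\hat R_j|\lambda_j\le n^Ce^{-c\tau J/n}$, which is negligible.
For $j>u_1n$, we have $|\hat R_j|\le e^{-cn}$, while $\lambda_j=e^{o(n)}$ by \eqref{amplify}.

Suppose $r=1/2$, so that $u_0=1$.
Choose $u_1<1$ with $T(u_1)=(1-\eps)\pi$.
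Since $m=o(\tau)$, \eqref{amplify} gives $\ln\lambda_j=o(\tau T(u))$ for $J<j\le u_1n$, and \eqref{decay} applies as before.
For $j>u_1n$,
\[
\ln\lambda_j\le\frac m2\ln\frac{eN}m=(1-5\eps+o(1))\pi\tau,
\]
whereas $|\hat R_j|\le n^Ce^{-(1-4\eps)\pi\tau}$.
The product is again negligible.

Thus $M_n\ge m$ in both cases.
Letting $\eps\to0$ proves the theorem.
\end{proof}

\begin{remark}[The choice of normalization]
The width $\tau_n\propto n^{q/(3-q)}$ differs from the scale $n^{q/2}$ stated in \cite{SS}, whose limit theorem we have not used.
The latter scale belongs to the distribution proportional to $\exp_q(\mathcal L(k)-\max\mathcal L)$, which is our reading of the normalization in the numerical section of that paper.

For $1<q<2$, this distribution is \eqref{bz} with $\Lambda=1-\min_kE(k)\to1$, divided by a constant in $[1,n+1]$.
Hence \eqref{Lambda} holds with $\tau=\sqrt{2rsn^q/(q-1)}$.
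After \eqref{Lambda}, our arguments for $q<3/2$ use only $0<p<1$, $\Lambda\ge c$ and $n^{1/2+c}\le\tau\le n^{1-c}$.
Theorems \ref{thm:distance} and \ref{thm:length} therefore hold for this second distribution throughout $1<q<2$, with this value of $\tau$.
\end{remark}

\section{Bounded Extension Length in the Compact Support Regime}
\label{sec:cutoff}

For $q<1$, the obstruction comes from the edge of the support.

\begin{theorem}
\label{thm:cutoff}
Let $0<q<1$ and $0<r<1$.
For all sufficiently large $n$,
\[
M_n\le4\left\lceil\frac1{1-q}\right\rceil+3 .
\]
\end{theorem}

\begin{proof}
By symmetry, assume $r\le s$.
The sequence $\mathcal L(k)$ is concave, since $\ln_qk!_q$ and $k^{2-q}$ are convex and $\ln_{2-q}r,\ \ln_{2-q}s<0$.
Comparison of sums with integrals gives, uniformly in $x=k/n$,
\[
\mathcal L(k)=\mathrm{const}-\frac{n^{2-q}}{(2-q)(1-q)}\left[r^{q-1}x^{2-q}+s^{q-1}(1-x)^{2-q}\right]+O(n^{1-q}).
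\]
The bracket has its unique minimum at $x=r$.
Since $b\le1$, every point of the support satisfies $\mathcal L(k)\ge\max\mathcal L-1/(1-q)$.
Hence the smallest point of the support is $k_0=nr+o(n)$.

Put $j=\lceil1/(1-q)\rceil$, and suppose that $b$ is $N$-extendible with $m=N-n>j$.
Let $v_N(l)$ be the probability of a given string of length $N$ with $l$ ones.
Then
\[
v_n(k):=\frac{b(k)}{\binom nk}=\sum_{l=0}^m\binom ml\,v_N(k+m-l).
\]
Since $v_n(k)=0$ for $0\le k<k_0$, the function $v_N$ vanishes below $k_0+m$.
Only the terms $l\le j$ therefore occur in $v_n(k_0+j)$.
Comparing terms gives
\begin{equation}
v_n(k_0+j)\ge\binom mjv_n(k_0)>0,\qquad v_n(k_0+j+1)\ge\frac{m-j}{j+1}\,v_n(k_0+j).
\label{edge}
\end{equation}

On the other hand, $b^{1-q}$ is the positive part of a concave sequence that is positive at $k_0$.
Hence
\[
b(k_0+j+1)\le(1+1/j)^{1/(1-q)}\,b(k_0+j)\le e\,b(k_0+j).
\]
It follows that $v_n(k_0+j+1)/v_n(k_0+j)\le e(r/s+o(1))\le3$.
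By \eqref{edge}, $m\le4j+3$.
\end{proof}

Theorems \ref{thm:mixture}, \ref{thm:distance} and \ref{thm:cutoff} together answer the question of the Introduction.

\begin{corollary}
For $0<q<2$ and $0<r<1$, there is $n_0(q,r)$ with the following property.
For every $n\ge n_0(q,r)$, the distribution $b_q(\,\cdot\,;n,r)$ of Definition \ref{def:b} is a mixture of binomial distributions if and only if $q=1$ or $q\ge3/2$.
\end{corollary}

\begin{remark}
The restriction to large $n$ is necessary.
For $n=2$, $r=1/2$ and any $1<q<2$, we have
$b(0)^{1-q}\ln_q(b(1)/b(0))=\mathcal L(1)-\mathcal L(0)<\ln_q2$.
Hence $b(1)<2b(0)$, and $b$ is a mixture with biases $0$, $1/2$ and $1$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For fixed $q$ and $r$ and large $n$, we have determined when the $q$-binomial distribution can be produced by an ordinary coin with a random bias.
Apart from $q=1$, this happens exactly for $3/2\le q<2$, where the distribution spreads over all of $\{0,\dots,n\}$.
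For $1<q<3/2$, the limiting $q$-Gaussian is a Gaussian mixture, but the finite distribution is not a binomial mixture.
In that range, the distance $\tau_n$ of two branch points from the real axis determines the leading asymptotics of both $\ln d_n$ and $M_n$.

We have not estimated $n_0(q,r)$, and for $q<1$ we have bounded $M_n$ without finding its value.
It would also be of interest to locate the transition when $q$ tends to $3/2$ as $n$ grows, and to treat the $q$-multinomial distribution.

\end{document}
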